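# Lower Bounds for Conditional Kernel Means: Range Conditions, Tails and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence rates for conditional kernel means are usually derived from a range condition, which is read as smoothness of the model. We show that this condition forces heavy tails. Let the state $X$ lie in $\mathbb R^p$, and let the observation $Y$ have a density on $\mathbb R^q$. For a class of translation-invariant kernels that contains the standard twice differentiable ones, the assumption of Fukumizu's rate theorem fails whenever $X$ has a finite moment of order above $2p$. For Gaussian kernels and bounded $Y$, the critical order is exactly $p/4$. In that setting, if $E|X|^s<\infty$, the uncentered estimator with regularization $\varepsilon$ has error at least $\varepsilon^{1/2+p/(4s)+o(1)}$ at a typical observation, and the exponent is sharp for $s\ge p/2$. A related bound holds for kernel Bayes' rule with bounded variables and stable weights. Finally, for Gaussian kernels and bounded variables with densities, well-specified models exist if and only if $p\ge q$, and Hilbert–Schmidt ones if and only if $p>q$.

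## 1 Introduction

Kernel Bayesian inference represents a conditional distribution by an element of a reproducing kernel Hilbert space (RKHS), which it estimates by regularized inversion of a covariance operator. To control the bias of this inversion, one assumes that the target lies in the range of a power of the operator. The scope of the resulting theory depends on which probability models satisfy such assumptions.

Fukumizu [4, footnote 3] raises this issue, observing that an earlier rate relied on an assumption that typically fails. His Theorem 1.3.2 uses a different range condition, interpreted there as smoothness of the conditional expectation when the kernel is, for example, Gaussian. It gives a bias of order $\varepsilon$, the regularization constant, and a convergence rate approaching $n^{-1/4}$.

This article asks how far that theorem can be extended. It is known that independent variables violate range conditions for Gaussian kernels, because the Gaussian RKHS contains no nonzero constant [5, 8, 13]. One might hope that a suitable dependence between the variables avoids the difficulty. We prove that, for the usual kernels and observations with a bounded density, no dependence can produce the condition of [4] if the state has moments of all orders.

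For Gaussian kernels and bounded observations with a density, we determine the exact tail exponent that is needed. We also show that the conclusion of the theorem fails for light tails: with the regularization prescribed in [4], the estimator converges more slowly than $n^{-1/8}$ at typical observations, in every such model whose state has all moments. The weakest range condition, which is used to derive the kernel rules, behaves differently. For bounded variables with densities, the dimensions alone decide whether it can hold.

Section 2 fixes the setting. Section 3 treats the range conditions, and Sect. 4 gives the lower bounds for the estimators. The proofs are in the appendix.

## 2 Conditional Kernel Means and Range Conditions

### 2.1 Preliminary: Kernels and Operators

Let $(X,Y)$ be a random variable on $\mathbb R^p\times\mathbb R^q$. Throughout, the kernels $k_X$ and $k_Y$ have the form

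$$k(z,z')=\int e^{i\omega\cdot(z-z')}\rho(\omega)\,d\omega ,$$

where the spectral density ($\rho_X$ or $\rho_Y$) is an even probability density that is bounded away from zero near the origin. Gaussian, Laplace, Matérn and inverse multiquadric kernels of any fixed bandwidth are examples. The functions in the RKHSs $\mathcal H_X$ and $\mathcal H_Y$ are continuous and vanish at infinity. An unmarked norm $\|\cdot\|$ is an RKHS or operator norm.

Let $J:\mathcal H_Y\to L^2(P_Y)$ be the inclusion. The uncentered covariance operator is $C=C_{YY}=J^*J$, so $\|C^{1/2}u\|=\|u\|_{L^2(P_Y)}$. We call a probability distribution *regular* if it has compact support and a Lebesgue density.

The conditional kernel mean and its estimator from $(X_i,Y_i)_{i=1}^n$ are

$$m(y)=E[k_X(\cdot,X)\mid Y=y],\qquad \widehat m(y)=\widehat C_{XY}(\widehat C_{YY}+\varepsilon_nI)^{-1}k_Y(\cdot,y),\tag{1}$$

where the hats on the operators denote empirical uncentered covariances.

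### 2.2 Range Conditions

Put $\Theta(y,\tilde y)=\langle m(y),m(\tilde y)\rangle$. Theorem 1.3.2 of [4] assumes that

$$\Theta\in\mathcal R(C\otimes C)\tag{2}$$

and that the eigenvalues of $C$ are $O(j^{-b})$ for some $b>1$. It concludes that $\|\widehat m(y_0)-m(y_0)\|=O_p(\varepsilon_n)$ for $\varepsilon_n=n^{-b/(4b+1)}$.

We work with the following scale of conditions, indexed by $r\ge0$.

**Condition $(\mathrm R_r)$.** There is a bounded operator $B:\mathcal H_X\to\mathcal H_Y$ such that, for every $g\in\mathcal H_X$,
$$E[g(X)\mid Y]=(C^rBg)(Y)\quad\text{a.s.}$$

To relate it to (2), define $T:\mathcal H_X\to L^2(P_Y)$ by $Tg=E[g(X)|Y=\cdot]$. By Douglas' lemma [3], the following are equivalent for a bounded operator $S$ into $L^2(P_Y)$: the inclusion $\mathcal R(T)\subset\mathcal R(S)$; an inequality $TT^*\le cSS^*$; and a factorization $T=SB$ with $B$ bounded and $\mathcal R(B)\subset(\ker S)^\perp$.

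Thus $(\mathrm R_0)$ says exactly that every $E[g(X)|Y=\cdot]$ has a version in $\mathcal H_Y$. This is the *well-specified* case, in which [4, Sect. 1.3.1] derives the estimator (1).

The operator $TT^*$ has integral kernel $\Theta$. If $\Theta=(C^r\otimes C^r)\Psi$ with $\Psi\in\mathcal H_Y\otimes\mathcal H_Y$, then $TT^*=JC^r\Psi C^rJ^*$, and $(\mathrm R_r)$ follows. Here $BB^*$ is the compression of $\Psi$ to $(\ker J)^\perp$, so $B$ is compact. Conversely, if $(\mathrm R_r)$ holds with a Hilbert–Schmidt $B$, we may take $\Psi=BB^*$. In particular,

$$(\mathrm R_1)\text{ with Hilbert–Schmidt }B\ \Longrightarrow\ (2)\ \Longrightarrow\ (\mathrm R_1).$$

## 3 Models That Satisfy a Range Condition

We first explain the idea. Conditional expectation preserves the constant function $1$ and contracts $L^1$ and $L^2$. If $X$ has light tails, the constant can be approximated very accurately by functions in $\mathcal H_X$ of moderate norm. Condition $(\mathrm R_r)$ carries these functions into the range of $C^r$. The constant must then nearly satisfy the range condition itself, whatever the dependence between $X$ and $Y$.

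### 3.1 Tails of the State

**Theorem 3.1** *Suppose that $Y$ has a Lebesgue density, that $E|X|^s<\infty$ for some $s>0$, and that $(\mathrm R_r)$ holds.*

*(a) If $k_Y$ is $C^2$, then $r\le\frac12+\frac ps$. The same bound holds if, instead, both $(1+|\omega|^2)\rho_Y(\omega)$ and the density of $Y$ are bounded.*

*(b) If $k_Y$ is $C^\infty$, then $r\le\frac p{2s}$.*

*(c) If $k_Y$ is Gaussian and $P_Y$ is regular, then $r\le\frac p{4s}$.*

In the three cases, assumption (2) therefore implies $E|X|^s=\infty$ for all $s>2p$, all $s>p/2$, and all $s>p/4$, respectively. The second alternative in (a) covers the Laplace kernel. In case (c), a state of dimension at most three cannot even have a finite mean.

The constant in (c) is optimal for every regular distribution of the observation.

**Theorem 3.2** *Let both kernels be Gaussian, let $P_Y$ be regular, and let $s>0$ and $0<r<p/(4s)$. There is a conditional distribution of $X$ given $Y$ such that $E|X|^s<\infty$ and $(\mathrm R_r)$ holds with a trace class operator $B$. In particular, (2) is compatible with a finite moment of any order $s<p/4$.*

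Conditions of this type remain standard. With Hilbert–Schmidt $B$, they are the source conditions of order $1+2r$ in the scale of Li et al. [10], and Talwai et al. [14] use a bounded-operator formulation. Xu et al. [15] impose $(\mathrm R_r)$ with $0<r\le1/2$ on the posterior. By Theorem 3.1(b), that assumption fails for smooth kernels whenever the prior has all moments and the observation has a density.

Earlier counterexamples concern special models, such as independent variables [5, 8] or, for analytic kernels, nonaffine deterministic maps [9]. It is also known that ranges of kernel integral operators encode boundary conditions [12]. We are not aware of an earlier obstruction that applies to every conditional distribution, or of a tail threshold.

### 3.2 Dimensions of the State and the Observation

Theorem 3.1 places no restriction on $r=0$. At this endpoint, logarithmic factors in the cost of approximating the constant become decisive.

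**Theorem 3.3** *Let both kernels be Gaussian, with arbitrary bandwidths.*

*(a) Suppose that $X$ is bounded and $Y$ has a density. If $(\mathrm R_0)$ holds, then $p\ge q$. If it holds with a compact $B$, then $p>q$.*

*(b) Let $P_X$ and $P_Y$ be regular, and consider the joint distributions that have these marginals and a density with respect to $P_X\otimes P_Y$. If $p\ge q$, those satisfying $(\mathrm R_0)$ are dense in total variation. If $p>q$, so are those satisfying $(\mathrm R_0)$ with a trace class $B$.*

*(c) Let $p<q$. If $Y$ has a density and $(\mathrm R_0)$ holds, then $E\exp(|X|^\alpha)=\infty$ for every $\alpha>2p/q$. For every regular $P_Y$ and $0<\alpha<2p/q$, some model with $E\exp(|X|^\alpha)<\infty$ satisfies $(\mathrm R_0)$ with a Hilbert–Schmidt $B$.*

This has consequences for state-space models with Gaussian kernels and bounded variables that have densities. The state transition is a case with $p=q$, so it never acts as a compact operator on the RKHS. The likelihood and the posterior cannot both give compact operators, since that would require both $p>q$ and $q>p$. Consistency results that assume $\Theta\in\mathcal H\otimes\mathcal H$ for these conditional distributions, such as [7, Sect. 5.4], therefore do not apply to any such model.

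## 4 Lower Bounds for the Estimators

A conclusion can remain true when a sufficient condition for it fails. We therefore bound the errors of the estimators directly. The lower bounds in this section hold for each individual model.

### 4.1 Conditional Kernel Mean

**Theorem 4.1** *Let $k_Y$ be Gaussian, let $P_Y$ be regular, and let $s,\eta>0$.*

*(a) Suppose that $E|X|^s<\infty$, that each $(X_i,Y_i)$ has the law of $(X,Y)$, and that $Y_0\sim P_Y$ is independent of the sample. For every positive sequence $\varepsilon_n\to0$,*

$$\Pr\Big(\|\widehat m(Y_0)-m(Y_0)\|\ge\varepsilon_n^{\frac12+\frac p{4s}+\eta}\Big)\to1 .$$

*(b) Suppose that $k_X$ is also Gaussian, that $s\ge p/2$, and that $\varepsilon_n=n^{-a}$ with $0<a<1/2$. There is a model with marginal $P_Y$ and $E|X|^s<\infty$ for which, with an i.i.d. sample,*

$$\sup_{y\in\operatorname{supp}P_Y}\|\widehat m(y)-m(y)\|=O_p\Big(\varepsilon_n^{\frac12+\frac p{4s}-\eta}\Big).$$

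Part (a) does not require independent training pairs. It also covers a stationary trajectory, as used to train the filter in [4].

In this setting the eigenvalues of $C$ decay faster than every power (see Eq. (5)), so the eigenvalue assumption of [4] holds for every $b$. Nevertheless, if $E|X|^s<\infty$ for some $s>p/2$, the error is not $O_p(\varepsilon_n)$ at $P_Y$-almost every $y_0$. Indeed, the exponent in (a) can be taken below one, and along a subsequence the probabilities conditional on $Y_0=y_0$ tend to one almost everywhere.

If $X$ has all moments, the choice $\varepsilon_n=n^{-b/(4b+1)}$ gives an error of at least $n^{-b/(8b+2)-\eta}$ with probability tending to one, for every $\eta>0$. This is essentially the square root of the rate obtained under (2).

### 4.2 Kernel Bayes' Rule

Let $(Z,W)$ have the joint distribution determined by a prior $\Pi$ and the likelihood, and put $m_Q(y)=E[k_X(\cdot,Z)|W=y]$. The kernel product rule supplies weights $\mu_i$, possibly negative, and the operators

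$$\widehat C_{ZW}=\sum_i\mu_i\,k_X(\cdot,X_i)\otimes k_Y(\cdot,Y_i),\qquad \widehat C_{WW}=\sum_i\mu_i\,k_Y(\cdot,Y_i)\otimes k_Y(\cdot,Y_i).$$

Kernel Bayes' rule [4, 5] estimates $m_Q(y)$ by

$$\widehat m_Q(y)=\widehat C_{ZW}(\widehat C_{WW}^2+\delta_nI)^{-1}\widehat C_{WW}k_Y(\cdot,y).$$

**Theorem 4.2** *Let both kernels be Gaussian. Suppose that $Z$ and all training points lie in fixed bounded sets, that the law of $W$ is regular, that $\delta_n\to0$, and that*

$$\sum_i|\mu_i|=O_p(1),\qquad\|\widehat C_{WW}-C_{WW}\|=O_p(\delta_n^{1/2}).\tag{3}$$

*If $W$ is independent of the data, then for every $\eta>0$,*

$$\Pr\big(\|\widehat m_Q(W)-m_Q(W)\|\ge\delta_n^{1/4+\eta}\big)\to1 .$$

Condition (3) holds under the usual tuning. Suppose that the sample is i.i.d., that $\xi=d\Pi/dP_X\in\mathcal H_X$, that $\|\widehat m_\Pi-m_\Pi\|=O_p(n^{-\alpha})$ with $0<\alpha\le1/2$, and that $n^{-\alpha}\le\varepsilon_n\le\delta_n$. Then $\mu_i=\widehat\xi(X_i)/n$, where

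$$\widehat\xi-\xi=(\widehat C_{XX}+\varepsilon_nI)^{-1}(\widehat m_\Pi-\widehat C_{XX}\xi-\varepsilon_n\xi).$$

The last factor has norm $O_p(\varepsilon_n)$. The empirical $L^2$ norm of $\widehat\xi-\xi$ is thus $O_p(\varepsilon_n^{1/2})$, which gives (3).

For example, [5] takes $\varepsilon_n=n^{-2\alpha/3}$ and $\delta_n=n^{-8\alpha/27}$, and obtains the rate $n^{-8\alpha/27}$ for a single posterior expectation that satisfies a range condition. With this tuning, and in the setting of Theorem 4.2, the exponent for the whole posterior kernel mean cannot exceed $2\alpha/27$.

### 4.3 Discussions

Theorems 4.1 and 4.2 bound the error in terms of the regularization constant. They are not minimax bounds, and they leave room for faster convergence with less regularization. They also concern the uncentered operators of [4]. The centered formulation [8] treats constants separately, and the misspecified theory of [10] allows targets outside the RKHS. Our obstruction applies to neither, which is a reason to prefer those formulations.

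We do not claim that the constants in Theorem 3.1(a) and (b), or the exponent in Theorem 4.2, are optimal. The boundary cases $r=p/(4s)$ and, in Theorem 3.3(c), $\alpha=2p/q$ are not decided here.

## 5 Conclusions

The normalization of conditional probabilities limits the range conditions that they can satisfy. For Gaussian kernels and regular observations, the limit is $r=p/(4s)$ under a moment of order $s$, and for $s\ge p/2$ the best exponent of the regularization error is $1/2+p/(4s)$. For bounded variables with densities, well-specified models exist exactly when the state has at least the dimension of the observation.

## Appendix: Proofs

The letters $c$ and $A$ denote positive constants that may change from line to line. Gaussian kernels are taken to be $\exp(-|z-z'|^2/2)$. Other bandwidths follow by rescaling the variables, with an arbitrarily small change of $\alpha$ in Theorem 3.3(c).

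### A.1 The Constant Function for General Kernels

**Lemma A.1** *For each $s>0$ there are functions $g_R\in\mathcal H_X$, $R\ge1$, with*
$$\|g_R\|\le cR^{p/2},\qquad|1-g_R(x)|\le c\min\{1,|x/R|^s\}.$$
*Consequently, if $E|X|^s<\infty$, then*
$$E|1-g_R(X)|+E|1-g_R(X)|^2\le cR^{-s}.\tag{4}$$

*Proof* Take a smooth even function $\chi$, supported in a centered ball on which $\rho_X$ is bounded below, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $g_R(x)=\int e^{i\omega\cdot x/R}\chi(\omega)d\omega$. Taylor's theorem gives the pointwise bound, and
$$\|g_R\|^2=\int R^{2p}\chi(R\omega)^2\rho_X(\omega)^{-1}d\omega\le cR^p.\qquad\square$$

**Lemma A.2** *Let $Y$ have a density. Under either hypothesis of Theorem 3.1(a), no $u\in\mathcal R(C^{1/2})$ satisfies $u(Y)=1$ a.s. If $k_Y$ is $C^\infty$, the same holds for $\mathcal R(C^\gamma)$ for every $\gamma>0$.*

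*Proof* The gradient of a $W^{1,1}_{\rm loc}$ function vanishes almost everywhere on each level set [6, Lemma 7.7]. By iteration, so do all its derivatives of orders $1,\dots,l$ if it belongs to $W^{l,1}_{\rm loc}$.

Suppose that $u(Y)=1$ a.s. and $u\in\mathcal R(C^{1/2})=\mathcal R(J^*)$. Write $u=J^*h$ and $h\,dP_Y=\psi\,dy$, so that $\psi\in L^1$. With $\widehat\psi(\omega)=\int e^{-i\omega\cdot y}\psi(y)dy$, we have
$$u(y)=\int e^{i\omega\cdot y}\widehat\psi(\omega)\rho_Y(\omega)d\omega .$$
If $k_Y$ is $C^2$, then $\int|\omega|^2\rho_Y<\infty$ and $u\in C^2$. Under the alternative hypothesis, $\psi\in L^2$ and $u\in W^{2,2}$. In both cases $\Delta u=0$ almost everywhere on $\{u=1\}$, while $\psi=0$ almost everywhere outside that set. By Fubini's or Plancherel's theorem,
$$0=-\int\psi\,\Delta u\,dy=\int|\omega|^2|\widehat\psi(\omega)|^2\rho_Y(\omega)d\omega .$$
Hence $u=0$, a contradiction.

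Now let $k_Y$ be $C^\infty$, and suppose that $u=C^\gamma v$ and $u(Y)=1$ a.s. We may assume $\gamma\le1/2$. Fix a unit vector $z$ and put $f_j=u-u(\cdot+z/j)$. Every derivative of $u$ of positive order is bounded and vanishes $P_Y$-almost everywhere. Taylor's theorem thus gives $\|f_j\|_{L^2(P_Y)}=O(j^{-l})$ for every $l$. Translations are unitary on $\mathcal H_Y$, so
$$\|f_j\|^2=2\langle u,f_j\rangle\le2\|v\|\,\|C^\gamma f_j\|\le2\|v\|\,\|f_j\|_{L^2(P_Y)}^{2\gamma}\|f_j\|^{1-2\gamma}=O(j^{-2\gamma l}).$$
On the other hand, $\|f_1\|\le j\|f_j\|$ by telescoping. Therefore $f_1=0$, and $u$ is periodic. Since $u$ vanishes at infinity, $u=0$, again a contradiction. □

### A.2 The Constant Function for the Gaussian Kernel

Let $\mathcal H$ be the Gaussian RKHS on $\mathbb R^d$. Let $P$ be a regular distribution supported in a closed ball $K$ centered at the origin, and write $\|f\|_K=\sup_K|f|$. The functions
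$$e_\beta(y)=e^{-|y|^2/2}y^\beta/\sqrt{\beta!}$$
form an orthonormal basis of $\mathcal H$ [13]. Let $S_N$ be the orthogonal projection onto $V_N=\operatorname{Span}\{e_\beta:|\beta|\le N\}$.

The Poisson probabilities
$$\phi_j(y)=e^{-|y|^2/2}(|y|^2/2)^j/j!$$
sum to one and are mutually orthogonal in $\mathcal H$. Their squared norms are $4^{-j}\sum_{|\beta|=j}(2\beta)!/(\beta!)^2$, the Taylor coefficients of $(1-z)^{-d/2}$. Extend $S_N$ linearly to $\mathbb R+\mathcal H$ by setting $S_N1=\sum_{2j\le N}\phi_j$. Then
$$\|\phi_j\|^2\sim\frac{j^{d/2-1}}{\Gamma(d/2)},\qquad\|S_N1\|^2\sim\frac{(N/2)^{d/2}}{\Gamma(d/2+1)}.$$

For $f=c_0+u$ with $c_0\in\mathbb R$ and $u\in\mathcal H$, put $[f]=|c_0|+\|u\|$. Put also $t_N=N^{-N/2}$. We use three inequalities, valid for $1\le N\le M$, $v\in V_M$, and measurable $D\subset K$ of volume $|D|>0$:

$$\|f-S_Nf\|_K\le A^Nt_N[f],\tag{5}$$
$$\|S_Nv\|\le A^Mt_N^{-1}\|v\|_K,\tag{6}$$
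$$\|v\|_K\le(A/|D|)^M\sup_D|v|.\tag{7}$$

For (5), note that
$$\sum_{|\beta|>N}e_\beta(y)^2=\Pr(\mathrm{Poi}(|y|^2)>N),\qquad1-S_N1(y)=\Pr(\mathrm{Poi}(|y|^2/2)>N/2),$$
and apply the Cauchy–Schwarz inequality and the bound $\Pr(\mathrm{Poi}(\lambda)\ge l)\le(e\lambda/l)^l$.

For (6), the absolute values of the coefficients of a polynomial of degree at most $M$ sum to at most $A^M$ times its supremum on $K$. This follows by Chebyshev expansion on an inscribed cube. It remains to use $\beta!\le N^N$ for $|\beta|\le N$.

Inequality (7) follows from the Remez inequality of Brudnyi and Ganzburg [1], which states that $\sup_K|G|\le(4d|K|/|D|)^M\sup_D|G|$ for polynomials $G$ of degree at most $M$.

Let $N(t)$ be the largest $N$ with $t_N\ge t$. As $t\to0$,
$$N(t)\sim\frac{2\log(1/t)}{\log\log(1/t)},\qquad t_{N(t)}=t^{1+o(1)},\qquad A^{N(t)}=t^{o(1)}.$$

**Lemma A.3** *Fix $a,\eta>0$. For all sufficiently small $t$ and all $f$ with $[f]\le t^{-a}$:*

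*(i) $\|f\|_K\le t^{-\eta}\|f\|_{L^1(P)}+t^a$.*

*(ii) $\|S_{N(t)}f\|\le t^{-1-\eta}\|f\|_K+t$.*

*(iii) If $\|f\|_K\ge t^a$, then $P(|f|\le t^\eta\|f\|_K)=o(1)$ as $t\to0$, uniformly in $f$.*

*Proof* Put $M=N(t^{2a+\eta+3})$ and $v=S_Mf$. Then $A^M=t^{o(1)}$, and (5) gives $\|f-v\|_K\le t^{a+\eta+2}$.

The density of $P$ is bounded below on some fixed set of positive volume. By Markov's inequality, $|v|\le c\|v\|_{L^1(P)}$ on at least half of that set. Thus (7) gives $\|v\|_K\le A^M\|v\|_{L^1(P)}$, and (i) follows.

Assertion (ii) follows from (6), because $S_{N(t)}f=S_{N(t)}v$.

For (iii), let $D=\{y\in K:|f(y)|\le t^\eta\|f\|_K\}$. We have $\|v\|_K\ge\|f\|_K/2$, and $|v|\le2t^\eta\|f\|_K$ on $D$. By (7), $|D|\le A(4t^\eta)^{1/M}$. This tends to zero since $M=o(\log(1/t))$. Absolute continuity of $P$ completes the proof. □

We measure the cost of approximating the constant by
$$\mathcal E_P(\varepsilon)=\min_{u\in\mathcal H}\Big\{\|u\|^2+\varepsilon^{-1}\|1-u\|^2_{L^2(P)}\Big\}.$$
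This is a regularized analog of the magnitude of a metric space [11]. Let $J$ be the inclusion of $\mathcal H$ in $L^2(P)$, and put $L=JJ^*$. The minimizer $w_\varepsilon$ satisfies

$$w_\varepsilon=J^*(L+\varepsilon I)^{-1}1,\qquad1-Jw_\varepsilon=\varepsilon(L+\varepsilon I)^{-1}1,\qquad\mathcal E_P(\varepsilon)=\langle1,(L+\varepsilon I)^{-1}1\rangle_{L^2(P)}.\tag{8}$$

**Lemma A.4** *(i) As $\varepsilon\to0$,*
$$\mathcal E_P(\varepsilon)\sim\frac{\ell(\varepsilon)^{d/2}}{\Gamma(d/2+1)},\qquad\text{where }\ \ell(\varepsilon)=\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}.$$

*(ii) Fix $\eta>0$. For all sufficiently small $t$, if $u=\int k(\cdot,y)d\nu(y)$ for a signed measure $\nu$ on $K$ of total variation at most $1/t$, then $\|1-u\|_K\ge t^{1+\eta}$.*

*Proof* (i) Take $u=S_N1$ with $N=N(\varepsilon^\theta)$ and $\theta>1/2$. By (5), $\mathcal E_P(\varepsilon)\le\|S_N1\|^2+o(1)$. Letting $\theta\downarrow1/2$ gives the upper bound.

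It follows that $\|w_\varepsilon\|\le\varepsilon^{o(1)}$ and $\|1-w_\varepsilon\|_{L^2(P)}\le\varepsilon^{1/2+o(1)}$. By Lemma A.3(i), also $\|1-w_\varepsilon\|_K\le\varepsilon^{1/2+o(1)}$. Now take $N=N(\varepsilon^\theta)$ with $0<\theta<1/2$. Lemma A.3(ii) gives $\|S_N(1-w_\varepsilon)\|\to0$, so $\|w_\varepsilon\|\ge\|S_N1\|-o(1)$. Letting $\theta\uparrow1/2$ gives the lower bound.

(ii) Put $\theta=\eta/3$ and $N=N(t^{1+\theta})$, and suppose that $\|1-u\|_K<t^{1+3\theta}$. Since $\|u\|\le1/t$, Lemma A.3(ii) gives $\|S_N(1-u)\|\le t^\theta$ for small $t$. Let $j=\lfloor N/2\rfloor$ and $v=\phi_j/\|\phi_j\|\in V_N$. Then
$$\langle u,v\rangle\ge\|\phi_j\|-t^\theta=t^{o(1)}.$$
But $v\perp V_{N-2}$, so (5) gives
$$\langle u,v\rangle=\int v\,d\nu\le t^{-1}A^Nt_{N-2}=t^{\theta+o(1)}.$$
These bounds are incompatible for small $t$. □

### A.3 Proofs for Section 3

**Proof of Theorem 3.1** Assume $r>0$. Put $v_j=Bg_{2^j}$ and $u_j=C^rv_j$, with $g_R$ from Lemma A.1. Then $\|v_j\|\le c2^{jp/2}$ and
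$$1-u_j(Y)=E[1-g_{2^j}(X)\mid Y].$$
By (4),
$$\|1-u_j\|_{L^2(P_Y)}\le2^{-\kappa j+o(j)}\tag{9}$$
holds with $\kappa=s/2$. We also have $\|1-u_j\|_{L^1(P_Y)}\le c2^{-js}$. In case (c), Lemma A.3(i) with $t=2^{-j}$ and $a>\max\{s,p/2\}$ therefore gives (9) with $\kappa=s$.

Let $0<\gamma<r$ and $z_j=v_{j+1}-v_j$. Hölder's inequality in the spectral decomposition of $C$ gives
$$\|C^{r-\gamma}z_j\|^{r+1/2}\le\|C^{r+1/2}z_j\|^{r-\gamma}\,\|z_j\|^{\gamma+1/2},$$
and $\|C^{r+1/2}z_j\|=\|u_{j+1}-u_j\|_{L^2(P_Y)}$. Suppose that
$$\kappa(r-\gamma)>\frac p2\Big(\gamma+\frac12\Big).\tag{10}$$
Then $\|C^{r-\gamma}z_j\|$ decays geometrically, so $C^{r-\gamma}v_j$ converges to some $v\in\mathcal H_Y$. Hence $u_j\to C^\gamma v$, and (9) shows that $(C^\gamma v)(Y)=1$ a.s.

If the bound in (a) fails, (10) holds with $\gamma=1/2$. If the bound in (b) or (c) fails, (10) holds for small $\gamma>0$. Each case contradicts Lemma A.2. □

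**Proof of Theorem 3.2** We construct a partition of unity in $\mathcal R(C^r)$ and use it to mix increasingly wide distributions. Choose $\kappa>4r/p$ with $\kappa s<1$, and then $\theta\in(\kappa s,1)$.

With $P=P_Y$, let $E_j$ be the spectral projection of $L$ for $[4^{-j},\infty)$, and put $u_j=J^*L^{-1}E_j1$. By (8),
$$\|u_j\|^2\le2\mathcal E_P(4^{-j}),\qquad\|1-u_j\|_{L^2(P)}^2\le2\cdot4^{-j}\mathcal E_P(4^{-j}).$$
Lemmas A.4(i) and A.3(i) give $\|1-u_j\|_K\le2^{-j+o(j)}$. Since $u_j$ lies in the spectral subspace of $C$ for $[4^{-j},\infty)$, it has a preimage under $C^r$ of norm at most $2^{2rj+o(j)}$.

The function $h=C^{\lceil r\rceil}\phi_0$ belongs to $\mathcal R(C^r)$ and is continuous and strictly positive. Put $f_j=u_j-2^{-\theta j}h$. Then $f_j\to1$ uniformly on $K$, and
$$f_j-f_{j-1}=(2^\theta-1)2^{-\theta j}h+(u_j-u_{j-1}).$$
Since $\theta<1$, the first term dominates on $K$ for large $j$. For a sufficiently large $j_0$, define $a_{j_0}=f_{j_0}$ and $a_j=f_j-f_{j-1}$ for $j>j_0$. On $K$ these functions satisfy
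$$0<a_j\le c2^{-\theta j},\qquad\sum_{j\ge j_0}a_j=1.$$
Moreover, $a_j=C^rz_j$ with $\|z_j\|\le2^{2rj+o(j)}$.

Given $Y=y\in K$, let $X$ have the distribution $\sum_ja_j(y)\,\mathcal N(0,2^{2\kappa j}I_p)$. Then
$$E|X|^s\le c\sum_j2^{(\kappa s-\theta)j}<\infty.$$
The kernel mean $m_j$ of the $j$th component has norm $(1+2^{2\kappa j+1})^{-p/4}\le2^{-\kappa pj/2}$. Since $\kappa p/2>2r$, the series $\sum_j\|z_j\|\|m_j\|$ converges. Thus $Bg=\sum_j\langle m_j,g\rangle z_j$ defines a trace class operator, and $C^rBg=E[g(X)|Y=\cdot]$ on $K$. □

**Proof of Theorem 3.3** (a) Let $P$ be the law of $Y$ conditioned on a centered ball of positive probability. Suppose that $g\in\mathcal H_X$ satisfies $E|1-g(X)|^2\le\varepsilon$. Then $E|1-(Bg)(Y)|^2\le\varepsilon$, so $\mathcal E_P(\varepsilon)\le\|Bg\|^2+c$. By Lemma A.4(i), for small $\varepsilon$,
$$\|Bg\|^2\ge c\,\ell(\varepsilon)^{q/2}.\tag{11}$$

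For bounded $X$, (5) allows us to take $g=S_{N(\varepsilon)}1\in\mathcal H_X$, for which $\|g\|^2\asymp\ell(\varepsilon)^{p/2}$. Boundedness of $B$ then forces $p\ge q$. The unit vectors $g/\|g\|$ tend to zero pointwise, and hence weakly. If $B$ is compact, then $\|Bg\|/\|g\|\to0$, and (11) forces $p>q$.

(b) We first perturb the independent model. Put
$$l_j=2^j,\qquad\tau_j=l_j^{-l_j/2},\qquad a_j=\sum_{l_j\le i<2l_j}\phi_i\in\mathcal H_Y.$$
The $a_j$ are orthogonal, $\|a_j\|^2\asymp2^{jq/2}$, and $0\le a_j\le(c/l_j)^{l_j}$ on the support of $P_Y$.

Let $\mathcal E_j=\mathcal E_{P_X}(\tau_j)$, with minimizer $w_j\in\mathcal H_X$. Lemma A.4(i) gives $\mathcal E_j\asymp2^{jp/2}$. Define
$$\nu_j=\frac{1-w_j}{\tau_j\mathcal E_j}.$$
By (8) and $\|w_j\|^2\le\mathcal E_j$, for large $j$ and all $g\in\mathcal H_X$,
$$\int\nu_j\,dP_X=1,\qquad\int g\nu_j\,dP_X=\frac{\langle w_j,g\rangle}{\mathcal E_j},\qquad\sup|\nu_j|\le\frac2{\tau_j}.$$

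Center $a_j$ within $\mathcal H_Y$ by setting $\tilde a_j=a_j-c_j\phi_0$, where $c_j=Ea_j(Y)/E\phi_0(Y)$. The series
$$U(x,y)=\sum_{j\ge j_0}(\nu_j(x)-1)\,\tilde a_j(y)$$
converges uniformly on the product of the supports, since its terms are bounded by $c^{l_j}l_j^{-l_j/2}$. It is uniformly small when $j_0$ is large, and it has mean zero in each variable. Hence $1+U$ is a density with respect to $P_X\otimes P_Y$ that has the required marginals. For this model,
$$E[g(X)|Y=\cdot]=\Big(1-\sum_{j\ge j_0}\tilde a_j\Big)Eg(X)+\sum_{j\ge j_0}\frac{\langle w_j,g\rangle}{\mathcal E_j}\,\tilde a_j .$$
We have $1-\sum_{j\ge j_0}a_j=\sum_{i<l_{j_0}}\phi_i\in\mathcal H_Y$ and $\sum_jc_j<\infty$. The right-hand side is therefore the sum of a bounded finite-rank operator into $\mathcal H_Y$ and
$$B_0g=\sum_{j\ge j_0}\mathcal E_j^{-1/2}\langle z_j,g\rangle\,a_j,\qquad z_j=\mathcal E_j^{-1/2}w_j.$$

With $L$ now the integral operator for $P_X$, (8) gives
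$$0\le\langle w_i,w_j\rangle=\langle1,L(L+\tau_iI)^{-1}(L+\tau_jI)^{-1}1\rangle\le\min\{\mathcal E_i,\mathcal E_j\}.$$
Thus $|\langle z_i,z_j\rangle|\le c2^{-|i-j|p/4}$, and Schur's test gives $\sum_j\langle z_j,g\rangle^2\le c\|g\|^2$. The $a_j$ are orthogonal and $\mathcal E_j^{-1/2}\|a_j\|\asymp2^{j(q-p)/4}$. Consequently $B_0$ is bounded if $p\ge q$, and trace class if $p>q$.

Now let $\varphi$ be any density with respect to $P_X\otimes P_Y$ that has the given marginals. In each variable apply the averaging operator $f\mapsto\sum_i\chi_iE[\chi_if]/E\chi_i$, where $(\chi_i)$ is a finite continuous partition of unity on the support. These operators preserve positivity and the marginals, and they converge strongly to the identity in $L^1$ as the mesh tends to zero. Mixing the result with a small multiple of $1$, we approximate $\varphi$ in $L^1$ by a density
$$1+\sum_{i=1}^I\psi_i(x)\zeta_i(y)$$
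that is bounded away from zero and whose factors are continuous with mean zero.

By the Weierstrass theorem, each $\zeta_i$ can be approximated uniformly on the support by some $\tilde\zeta_i\in\mathcal H_Y$. Subtracting a small multiple of $\phi_0$ keeps its mean zero. For accurate approximations and large $j_0$, the function
$$1+U(x,y)+\sum_i\psi_i(x)\tilde\zeta_i(y)$$
is a density with the given marginals and is close to $\varphi$ in $L^1$. Its conditional expectation operator differs from that of $1+U$ by a bounded finite-rank operator into $\mathcal H_Y$. This proves (b).

(c) Suppose that $E\exp(|X|^\alpha)<\infty$ with $\alpha>2p/q$. We may assume $\alpha\le2$. For $|x|^2\le N/4$, the Poisson bound gives $0\le1-S_N1(x)\le(e/4)^{N/2}$. Hence
$$E|1-S_N1(X)|^2\le A\exp(-cN^{\alpha/2}).$$
We can therefore use $g=S_N1$ in (11) with $N\asymp(\log(1/\varepsilon))^{2/\alpha}$. But then $\|g\|^2\asymp(\log(1/\varepsilon))^{p/\alpha}=o(\ell(\varepsilon)^{q/2})$, which contradicts the boundedness of $B$.

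For $\alpha<2p/q$, let $X$ given $Y=y$ have the distribution $\sum_j\phi_j(y)Q_j$, where $Q_j$ is uniform on the centered ball of radius $(j+1)^{1/\alpha}$. Since $Y$ is bounded,
$$E\exp(|X|^\alpha)\le\sum_je^{j+1}E\phi_j(Y)<\infty .$$
The kernel mean $m_j$ of $Q_j$ satisfies $\|m_j\|^2\le c(j+1)^{-p/\alpha}$. The conditional expectation operator $Bg=\sum_j\langle m_j,g\rangle\phi_j$ thus has squared Hilbert–Schmidt norm at most $c\sum_j(j+1)^{q/2-1-p/\alpha}<\infty$. □

### A.4 Proofs for Section 4

**Proof of Theorem 4.1** (a) Write $\varepsilon=\varepsilon_n$ and fix a small $\theta>0$. Take $g=g_R$ from Lemma A.1 with $R^{-s}=\varepsilon^{1/2+3\theta}$, and put $u(y)=\langle g,\widehat m(y)\rangle$. Then $u=(\widehat C_{YY}+\varepsilon I)^{-1}\widehat C_{YX}g$. Since $g$ is uniformly bounded, $\|u\|\le c/\varepsilon$. The normal equation reads
$$u=\frac1{n\varepsilon}\sum_{i=1}^n\big(g(X_i)-u(Y_i)\big)k_Y(\cdot,Y_i).\tag{12}$$

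By (4) and Markov's inequality, $n^{-1}\sum_i|1-g(X_i)|\le\varepsilon^{1/2}$ with probability tending to one. We claim that on this event, for large $n$,
$$\|1-u\|_K\ge\varepsilon^{1/2+\theta}.$$
This is clear if $\|1-u\|_K>\varepsilon^{1/2}$. Otherwise, the absolute values of the coefficients in (12) sum to at most $2\varepsilon^{-1/2}$, and the claim follows from Lemma A.4(ii).

Conditionally on the sample, Lemma A.3(iii) now shows that $|1-u(Y_0)|\ge\varepsilon^{1/2+2\theta}$ with probability tending to one. On the other hand, (4) gives
$$E|1-\langle g,m(Y_0)\rangle|\le c\varepsilon^{1/2+3\theta}.$$
Thus, with probability tending to one,
$$\|\widehat m(Y_0)-m(Y_0)\|\ge\frac{\varepsilon^{1/2+2\theta}}{2\|g\|}\ge c\,\varepsilon^{\frac12+2\theta+\frac p{2s}(\frac12+3\theta)}.$$
Taking $\theta$ small proves (a).

(b) Use the model of Theorem 3.2, with $0<r<p/(4s)\le1/2$. The argument starts with the usual bias–variance decomposition [2]. Put $F=C^rB$ and $\widehat F=(\widehat C_{YY}+\varepsilon I)^{-1}\widehat C_{YX}$. Then
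$$\widehat F-F=(\widehat C_{YY}+\varepsilon I)^{-1}(\Xi-\varepsilon F),\qquad\Xi=\frac1n\sum_ik_Y(\cdot,Y_i)\otimes\big(k_X(\cdot,X_i)-m(Y_i)\big).$$
The summands of $\Xi$ are independent and centered, so
$$E\|(C+\varepsilon I)^{-1/2}\Xi\|_{\rm HS}^2\le n^{-1}\operatorname{Tr}[C(C+\varepsilon I)^{-1}].$$
With $N=N(\varepsilon)$, the trace is at most
$$\dim V_N+\varepsilon^{-1}\sum_{|\beta|>N}Ee_\beta(Y)^2=\varepsilon^{o(1)}.$$
Since $r\le1/2$, we also have $\varepsilon\|(C+\varepsilon I)^{-1/2}F\|\le\varepsilon^{1/2+r}\|B\|$.

Because $a<1/2$, the event $\|\widehat C_{YY}-C\|\le\varepsilon/2$ has probability tending to one. On this event $\widehat C_{YY}+\varepsilon I\ge(C+\varepsilon I)/2$. Combining these estimates,
$$\Delta_n:=\|(C+\varepsilon I)^{1/2}(\widehat F-F)\|=O_p(\varepsilon^{1/2+r}).$$

For every unit vector $g$, the function $f=(\widehat F-F)g$ satisfies $\|f\|_{L^2(P_Y)}\le\Delta_n$ and $\|f\|\le\varepsilon^{-1/2}\Delta_n$. By Lemma A.3(i), with probability tending to one, $\|f\|_K\le\varepsilon^{-\eta/2}\Delta_n+\varepsilon$ simultaneously for all such $g$. Since $f(y)=\langle g,\widehat m(y)-m(y)\rangle$ on $K$, choosing $r>p/(4s)-\eta/2$ proves (b). □

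**Proof of Theorem 4.2** Write $\delta=\delta_n$ and $\widehat C=\widehat C_{WW}$. Let $P$ be the law of $W$, and let $K$ contain its support and all the $Y_i$. By (3), with probability tending to one,
$$\sum_i|\mu_i|\le\log(1/\delta),\qquad\|\widehat C-C_{WW}\|\le\delta^{1/2}\log(1/\delta).$$
We work on this event.

Let $g\in\mathcal H_X$ and $g'\in\mathcal H_Y$ be the functions $S_{N(\delta^2)}1$ in the two spaces. Their norms are $\delta^{o(1)}$, and by (5) they are within $\delta$ of one on the relevant bounded sets. Hence
$$\widehat C_{ZW}^*g=\widehat Cg'+z,\qquad\|z\|\le2\delta\log(1/\delta).$$

Put $h=(\widehat C^2+\delta I)^{-1}(\widehat Cg'+z)$ and $u=\widehat Ch$, so that $u(y)=\langle g,\widehat m_Q(y)\rangle$. The operator $\widehat C$ is self-adjoint, and the spectral theorem gives $\|h\|\le\delta^{-1/2+o(1)}$ and $\|u\|\le\delta^{o(1)}$. Therefore
$$\|h\|_{L^2(P)}^2=\langle h,u\rangle+\langle h,(C_{WW}-\widehat C)h\rangle\le\delta^{-1/2+o(1)}.$$
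By Lemma A.3(i), $\|h\|_K\le\delta^{-1/4+o(1)}$.

The absolute values of the coefficients in $u=\sum_i\mu_ih(Y_i)k_Y(\cdot,Y_i)$ thus sum to at most $\delta^{-1/4+o(1)}$. We may assume $\eta<1$. Lemmas A.4(ii) and A.3(iii) give $|1-u(W)|\ge\delta^{1/4+\eta/2}$ with probability tending to one, whereas $|1-\langle g,m_Q(W)\rangle|\le\delta$ a.s. Dividing the difference by $\|g\|=\delta^{o(1)}$ proves the assertion. □
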